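# A Short Proof of Local Exponential Stability of Regular Polyhedra Formations for Reduced Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Zhang, He, Hong and Hu that a repulsive protocol for reduced attitudes makes each of the five Platonic solids locally exponentially stable. The inter-agent graph is complete for the tetrahedron, octahedron and icosahedron. For the cube and dodecahedron it consists of inscribed tetrahedra linked at antipodal vertices. The proof interpolates the control gain at no more than four points, which writes the Hessian of the energy as a sum of nonnegative terms. No change of coordinates, constrained system or eigenvalue computation is needed. The result holds for every smooth gain which, as a function of the cosine of the relative angle, is positive together with its first four derivatives. This includes the original gain $\exp(2\cos\theta)$.

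*Key words:* Attitude control; formation control; gradient systems; Platonic solids.

## 1 Introduction

Many coordination tasks concern only the direction in which each agent points. This direction is called the reduced attitude and evolves on the sphere $\mathcal S^2$. A formation protocol for such agents is called intrinsic if the target shape does not enter the control law, so that the shape has to emerge from the sphere and the inter-agent graph.

Intrinsic protocols were obtained for antipodal and cyclic formations in [12] and for the regular tetrahedron in [15]. Zhang, He, Hong and Hu then treated all five Platonic solids. Their main result [14, Proposition 5.13] is local exponential stability for the gain $\exp(2\cos\theta)$ and suitable graphs. The proof takes all pairwise inner products as coordinates and develops a stability theory for systems with algebraic constraints. It ends by running a spectral test for each solid, on matrices of order up to 190.

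The closed loop is a gradient system, and its energy already serves as a Lyapunov function in [15]. A similar link between formation control and energy minimization is made in [10]. The closest antecedent of the present argument is the method of Yudin [13], Andreev [1] and Cohn and Kumar [4], who compare a potential with an interpolating polynomial. For the above gain and the complete graph, [4] shows that the three solids with triangular faces minimize the energy. That proof uses Hermite interpolation and positivity of expansions in orthogonal polynomials. Its statement gives no convergence rate and does not cover the cube or dodecahedron. Nondegeneracy of a minimum can also be checked by diagonalizing the Hessian, as is done for the 24-cell in [3].

Compared with these approaches, the proof given here makes two simplifications.

1. The gain is interpolated in place of the potential, at no more than four simple nodes. At most one node is positive, so Newton's formula has nonnegative coefficients by inspection. This settles the tetrahedron, octahedron and icosahedron together.
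2. The cube and dodecahedron are reduced to the tetrahedron by a linear independence property of their diagonals.

The same argument covers every gain in Assumption 3.1. The cube and dodecahedron graphs are specified in [14] by a drawing and a verbal description, and Remark 4.2 explains how we read them.

## 2 Notation and Preliminary

The agents are indexed by $\mathcal V=\{1,\dots,N\}$ and interact over an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. The state is $\mathbf\Gamma=(\Gamma_1,\dots,\Gamma_N)\in(\mathcal S^2)^N\subset\mathbb R^{3N}$. We write $\xi_{ij}=\Gamma_i\cdot\Gamma_j=\cos\theta_{ij}$. Norms and distances are Euclidean.

### 2.1 Regular Polyhedra

Let $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_N)$ list the vertices of a Platonic solid inscribed in $\mathcal S^2$. The desired formation is
$$\mathcal M=\{(R\gamma_1,\dots,R\gamma_N):R\in\mathcal{SO}(3)\}.$$
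A *diagonal* is a pair of antipodal vertices. A tangent vector at $\boldsymbol\gamma$ is a tuple $v=(v_i)$ with $v_i\cdot\gamma_i=0$. We say that $v$ is *rigid on* $B\subset\mathcal V$ if there is $w\in\mathbb R^3$ such that $v_i=w\times\gamma_i$ for all $i\in B$. The vectors that are rigid on $\mathcal V$ form the tangent space of $\mathcal M$ at $\boldsymbol\gamma$.

### 2.2 Interpolation

Let $g$ be smooth on $[-1,1]$, and let $L$ be the polynomial of degree less than $d$ that agrees with $g$ at nodes $z_1<\dots<z_d$ in this interval. Newton's formula and the remainder formula [8, Chapters 2 and 3] state that
$$L(\xi)=\sum_{k=0}^{d-1}\frac{g^{(k)}(\eta_k)}{k!}\prod_{l=1}^{k}(\xi-z_l),\qquad g(\xi)-L(\xi)=\frac{g^{(d)}(\eta)}{d!}\prod_{l=1}^{d}(\xi-z_l).\tag{1}$$
Here $\eta_k,\eta\in[-1,1]$, and only $\eta$ depends on $\xi$.

### 2.3 Moments

Let $u$ be uniformly distributed on $\mathcal S^2$. For a unit vector $x$, the variable $x\cdot u$ is uniform on $[-1,1]$. Hence the moments $\mu_k=\mathbb E(x\cdot u)^k$ satisfy
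$$(\mu_1,\mu_2,\mu_3,\mu_4)=(0,\tfrac13,0,\tfrac15).$$
For a set $B$ of $n$ agents, expanding the square with $\langle x^{\otimes k},y^{\otimes k}\rangle=(x\cdot y)^k$ gives
$$S_k:=\sum_{i,j\in B}\xi_{ij}^k=n^2\mu_k+\Big\|\sum_{i\in B}\Gamma_i^{\otimes k}-n\,\mathbb E\,u^{\otimes k}\Big\|^2\ \ge\ n^2\mu_k.\tag{2}$$
This is Sidel'nikov's inequality [11], familiar from the theory of spherical designs [9].

## 3 Reduced Attitude Control

The kinematics are $\dot\Gamma_i=\omega_i\times\Gamma_i$, and the protocol of [14] is $\omega_i=-\sum_{j\in\mathcal N_i}h(\theta_{ij})\,\Gamma_i\times\Gamma_j$. With $g=h\circ\arccos$, the closed loop is
$$\dot\Gamma_i=F_i(\mathbf\Gamma):=-\sum_{j\in\mathcal N_i}g(\xi_{ij})\,(\Gamma_j-\xi_{ij}\Gamma_i).\tag{3}$$

**Assumption 3.1.** The function $g$ is smooth on $[-1,1]$, and $g,g',g'',g''',g^{(4)}$ are positive there.

The gain of [14] is $g(\xi)=e^{2\xi}$, which satisfies this assumption.

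Let $G$ be a primitive of $g$, and define the energy
$$V(\mathbf\Gamma)=\sum_{\{i,j\}\in\mathcal E}G(\xi_{ij}).$$
The vector $\Gamma_j-\xi_{ij}\Gamma_i$ is the projection of $\Gamma_j$ onto the tangent plane at $\Gamma_i$. Therefore $F=-\operatorname{grad}V$ on $(\mathcal S^2)^N$. Both $V$ and system (3) are invariant under a common orthogonal transformation of the agents.

## 4 Design of Graph

We use two classical compounds [7, Section 3.6]. The vertices of a cube split into two regular tetrahedra. The vertices of a dodecahedron split into five regular tetrahedra, which are the images of any one of them under the powers of a rotation of order five. In both cases the tetrahedra are denoted by $T_\alpha$.

**Assumption 4.1.** For the tetrahedron, octahedron and icosahedron, the graph is complete. For the cube and dodecahedron, two vertices are neighbors if and only if they lie in the same $T_\alpha$ or are antipodal.

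**Remark 4.2.** No edge lists are printed for the last two graphs in [14, Assumption 5.12]. They are drawn in a figure and described as connected graphs that associate two, respectively five, tetrahedra and are invariant under the rotational symmetries about the vertices. Assumption 4.1 gives the sparsest graphs of this description, and we have not checked it against the drawing. Appendix A shows that no other reading is stable for the cube with $g(\xi)=e^{2\xi}$. It also covers every other symmetric way of linking the five tetrahedra by edges that subtend obtuse angles.

Call a set of vertices a *block* if it is a diagonal, or a regular tetrahedron, octahedron or icosahedron. Every graph in Assumption 4.1 is an edge-disjoint union of complete graphs on blocks. The next lemma describes how the blocks of the dodecahedron meet.

**Lemma 4.3.** *In the dodecahedron,*

*(a) any two of the five tetrahedra are joined by a diagonal;*

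*(b) the directions of any three distinct diagonals are linearly independent.*

*Proof.* (a) No tetrahedron contains a diagonal. Suppose that two diagonals join $T_\alpha$ to $T_\beta$. A regular tetrahedron inscribed in $\mathcal S^2$ is determined by two of its vertices, so $T_\beta=-T_\alpha$. Also $T_\beta=RT_\alpha$ for a rotation with $R^5=I$. Then $T_\alpha=R^5T_\alpha=-T_\alpha$, which is impossible. Hence the ten diagonals join ten different pairs of tetrahedra, and these are all the pairs.

(b) Inner products of vertices on different diagonals are $\pm1/3$ or $\pm\sqrt5/3$. Take vertices on three distinct diagonals, with inner products $X/3$, $Y/3$, $Z/3$. Their Gram determinant, multiplied by 27, is
$$27-3(X^2+Y^2+Z^2)+2XYZ,\qquad X^2,Y^2,Z^2\in\{1,5\}.$$
If it vanished, $2XYZ$ would be an integer multiple of 3. But $(2XYZ)^2$ is 4 times a power of 5. $\square$

## 5 Stability Analysis of Desired Formations

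In this section, stability is first reduced to a property of the Hessian of $V$. The property is then proved for a single block, and finally the blocks are put together. Recall that at a critical point the Hessian $Q(v)$ is the second derivative along any smooth curve in $(\mathcal S^2)^N$ that passes through the point with velocity $v$.

### 5.1 Stability of a Gradient System

The following fact is standard, and its proof is included for completeness.

**Lemma 5.1.** *Suppose that $\boldsymbol\gamma$ is a critical point of $V$, and that $Q(v)>0$ for every tangent vector $v$ that is not rigid on $\mathcal V$. Put $D(t)=\operatorname{dist}(\mathbf\Gamma(t),\mathcal M)$. Then there are $\varepsilon,\lambda>0$ such that every solution of (3) with $D(0)<\varepsilon$ satisfies*
$$D(t)\le e^{-\lambda t}D(0),\qquad t\ge0,\tag{4}$$
*and converges exponentially to a point of $\mathcal M$.*

*Proof.* Choose $\lambda>0$ such that $Q(v)\ge2\lambda\|v\|^2$ for all tangent vectors $v$ orthogonal to $\mathcal M$ at $\boldsymbol\gamma$.

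Fix a time $t$. After a rotation, we may assume that $\boldsymbol\gamma$ is a point of $\mathcal M$ nearest to $\mathbf\Gamma=\mathbf\Gamma(t)$. Then $y=\mathbf\Gamma-\boldsymbol\gamma$ has norm $D$ and is orthogonal to $\mathcal M$. Its projection $v$ onto the tangent space of $(\mathcal S^2)^N$ is also orthogonal to $\mathcal M$. Since $\gamma_i\cdot y_i=-\|y_i\|^2/2$, we have $y=v+O(D^2)$. Taylor expansion of $F=-\operatorname{grad}V$ at $\boldsymbol\gamma$ now gives
$$y\cdot F(\mathbf\Gamma)=-Q(v)+O(D^3)\le-\lambda D^2$$
whenever $D$ is below some fixed $\varepsilon$.

We have $D(t+s)\le\|\mathbf\Gamma(t+s)-\boldsymbol\gamma\|$, with equality at $s=0$. So the upper right derivative of $D^2$ is at most $-2\lambda D^2$ while $D<\varepsilon$, which proves (4). Finally, $F$ vanishes on $\mathcal M$, so $\|\dot{\mathbf\Gamma}\|=O(D)$, and integration gives the last claim. $\square$

### 5.2 Hessian of a Block

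**Lemma 5.2.** *Let Assumption 3.1 hold and let $B$ be a block. Then $\boldsymbol\gamma$ is a critical point of*
$$V_B=\sum_{i<j,\ i,j\in B}G(\xi_{ij}).$$
*Its Hessian satisfies $Q_B(v)\ge0$, with equality only if $v$ is rigid on $B$.*

*Proof.* If $B=\{i,j\}$ is a diagonal, then $V_B=G(\frac12\|\Gamma_i+\Gamma_j\|^2-1)$. So $\boldsymbol\gamma$ is critical and $Q_B(v)=g(-1)\|v_i+v_j\|^2$. If this vanishes, $v$ is rigid on $B$ with $w=\gamma_i\times v_i$.

For the other blocks, let $L$ interpolate $g$ at the nodes below, where $a=1/\sqrt5$.

| Block | $n$ | Inner products of a vertex with the others | Nodes | $d$ |
|---|---|---|---|---|
| tetrahedron | 4 | $-\frac13$ (three times) | $-\frac13$ | 1 |
| octahedron | 6 | $-1$; $0$ (four times) | $-1,\ 0$ | 2 |
| icosahedron | 12 | $-1$; $\pm a$ (five times each) | $-1,\ -a,\ 0,\ a$ | 4 |

Write $L(\xi)=\sum_{k=1}^dc_k\xi^{k-1}$ and $\rho(\xi)=G(\xi)-\sum_{k=1}^dc_k\xi^k/k$. Then $\rho'=g-L$ and
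$$V_B=\sum_{k=1}^d\frac{c_k}{2k}\,(S_k-n)+\sum_{i<j}\rho(\xi_{ij}).\tag{5}$$

*The first sum is minimal at $\boldsymbol\gamma$.* All nodes other than the last are nonpositive, so the first formula in (1) gives $c_k\ge0$. At $\boldsymbol\gamma$, equality holds in (2) for every $k\le d$. Indeed, the table shows that $S_k=0$ for odd $k\le d$. For the octahedron $S_2/n=2=6/3$, and for the icosahedron
$$S_2/n=2+\tfrac{10}{5}=\tfrac{12}{3},\qquad S_4/n=2+\tfrac{10}{25}=\tfrac{12}{5}.$$
Thus the first sum in (5) has zero gradient and nonnegative Hessian at $\boldsymbol\gamma$.

*The second sum contributes squares.* The derivative of $\xi_{ij}$ in the direction $v$ is
$$\delta_{ij}=v_i\cdot\gamma_j+\gamma_i\cdot v_j.$$
For distinct $i,j\in B$, the number $\gamma_i\cdot\gamma_j$ is a node, so $\rho'$ vanishes there. By the chain rule, $\boldsymbol\gamma$ is critical for $V_B$ and
$$Q_B(v)\ge\sum_{i<j}\rho''(\gamma_i\cdot\gamma_j)\,\delta_{ij}^2.\tag{6}$$
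If $\gamma_j=\pm\gamma_i$, then $\delta_{ij}=0$ because $v$ is tangent. Every other inner product is $z_d$ or, for the icosahedron, $z_{d-2}$. Divide the second formula in (1) by $\xi-z_m$ and let $\xi\to z_m$. Since $g^{(d)}$ has a positive lower bound, $\rho''(z_m)$ is nonzero with sign $(-1)^{d-m}$. It is therefore positive at $z_d$ and $z_{d-2}$. So $Q_B(v)\ge0$, and $Q_B(v)=0$ forces $\delta_{ij}=0$ for all $i,j\in B$.

*Rigidity.* Suppose that all these $\delta_{ij}$ vanish. Choose three linearly independent vertices $\gamma_l$ of $B$, and define a linear map $W$ by $W\gamma_l=v_l$. The equations $\delta_{lm}=0$ for these vertices say that $W$ is skew-symmetric, so $Wx=w\times x$ for some $w$. For any $i\in B$ and each of the three $\gamma_l$,
$$(v_i-W\gamma_i)\cdot\gamma_l=v_i\cdot\gamma_l+\gamma_i\cdot W\gamma_l=\delta_{il}=0.$$
Hence $v_i=w\times\gamma_i$. $\square$

The splitting of a Hessian into a semidefinite part and squares of first-order length changes is in the spirit of prestress stability in rigidity theory [5].

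### 5.3 Stability of Platonic Formations

**Theorem 5.3.** *Under Assumptions 3.1 and 4.1, for each of the five Platonic solids, $\mathcal M$ consists of equilibria of (3) and is locally exponentially stable. More precisely, every solution starting sufficiently near $\mathcal M$ satisfies (4) and converges exponentially to a point of $\mathcal M$.*

*Proof.* The energy $V$ is the sum of $V_B$ over the blocks of the graph. By Lemma 5.2, $\boldsymbol\gamma$ is critical and $Q=\sum_BQ_B\ge0$. By invariance, every point of $\mathcal M$ is an equilibrium.

Suppose that $Q(v)=0$, so that $v$ is rigid on every block of the graph. By Lemma 5.1, it suffices to show that $v$ is rigid on $\mathcal V$. For the complete graphs this is immediate, since $\mathcal V$ is the only block.

For the cube and dodecahedron, write $v_i=w_\alpha\times\gamma_i$ on $T_\alpha$. If a diagonal $\{i,j\}$ joins $T_\alpha$ to $T_\beta$, rigidity on this diagonal gives
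$$0=v_i+v_j=(w_\alpha-w_\beta)\times\gamma_i.$$
So $w_\alpha-w_\beta$ lies along the diagonal.

For the cube, $w_1-w_2$ lies along all four diagonals and is therefore zero. For the dodecahedron, take distinct $\alpha,\beta,\kappa$. By Lemma 4.3, the three terms in
$$(w_\alpha-w_\beta)+(w_\beta-w_\kappa)+(w_\kappa-w_\alpha)=0$$
lie along three independent directions, so each of them is zero. In both cases all the $w_\alpha$ coincide, and $v$ is rigid on $\mathcal V$. $\square$

**Remark 5.4.** In [14], stability is expressed through the inner products $\xi_{ij}$, and that form follows at once. The inner products determine a state up to an orthogonal map. By compactness, a state whose inner products are close to those of $\boldsymbol\gamma$ is therefore close to $\mathcal M$ or to $-\mathcal M$. Theorem 5.3 applies to both sets, so the $\xi_{ij}$ converge exponentially to $\gamma_i\cdot\gamma_j$.

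**Remark 5.5.** Two general results of [14], which are not used above, also have short proofs.

- *Invariance* [14, Theorem 4.5]. If the graph is preserved by the rotational symmetry about each vertex $\gamma_i$, then $F_i(\boldsymbol\gamma)$ is fixed by that rotation and orthogonal to its axis. Hence it is zero, whatever the gain.
- *The linearization test under constraints* [14, Theorems 5.9 and 5.11]. Let $f$ and $\Phi$ be $C^1$ maps vanishing at $x_e$, with Jacobians $A$ and $C$ there. Suppose that $A$ is Hurwitz on the largest $A$-invariant subspace of $\ker C$. This is detectability of $(C,A)$, so $A+KC$ is Hurwitz for some $K$. A trajectory of $\dot x=f(x)$ that stays in $\{\Phi=0\}$ also solves $\dot x=f(x)+K\Phi(x)$, for which $x_e$ is locally exponentially stable.

## 6 Conclusion and Future Work

For the gains and graphs of Assumptions 3.1 and 4.1, local exponential stability of the five Platonic formations follows from the decomposition (5) and the geometry of the diagonals. The argument does not determine the regions of attraction. The question of almost global stability raised in [14] is left for future work.

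## Appendix A. Other Ways of Linking the Tetrahedra

This appendix supports Remark 4.2 and is not used in Theorem 5.3. Consider connected graphs that contain the complete graphs on the $T_\alpha$ and are invariant under the rotational symmetries about the vertices.

### A.1 Cube

*For $g(\xi)=e^{2\xi}$, the graph of Assumption 4.1 is the only such graph for which $\mathcal M$ is asymptotically stable.*

By symmetry, the links are the four diagonals, the twelve edges of the cube, or both. Suppose that the cube edges are present, and turn one face about its axis through an angle $s$. The inner products between this face and the opposite one are $(2\cos(s+k\pi/2)-1)/3$ for $k=0,1,2,3$, four times each. The second derivative of $V$ at $s=0$ is therefore at most
$$\tfrac83\left(-e^{2/3}+\tfrac83e^{-2/3}+e^{-2}\right)<0.$$
So there are states arbitrarily near $\mathcal M$ with lower energy, and their trajectories cannot converge to $\mathcal M$. $\square$

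### A.2 Dodecahedron

*Under Assumption 3.1, the conclusion of Theorem 5.3 holds for every such graph whose edges all satisfy $\gamma_i\cdot\gamma_j<0$.*

The vertex rotations generate the rotation group of the solid. The links are therefore a nonempty union of three orbits: the diagonals, the edges of the five tetrahedra $-T_\alpha$, and the set $O$ of thirty pairs with inner product $-\sqrt5/3$. The first two orbits consist of blocks.

For $O$ we use a stress matrix argument as in [6]. The skeleton of the dodecahedron has the simple adjacency eigenvalue 3, and its other eigenvalues are $\sqrt5,1,0,-2,-\sqrt5$ [2]. The adjacency matrix of $O$ is that of the skeleton times the antipodal permutation, which commutes with it and fixes the constant vectors. Its eigenvalues are thus at least $-\sqrt5$. Hence $\sum_O\xi_{ij}\ge-10\sqrt5$, with equality at $\boldsymbol\gamma$. The argument for (6), with the single node $-\sqrt5/3$, shows that the energy of $O$ is critical at $\boldsymbol\gamma$, with Hessian at least $g'(-\sqrt5/3)\sum_O\delta_{ij}^2$.

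Thus $Q\ge0$. If $Q(v)=0$, then $v_i=w_\alpha\times\gamma_i$ on each $T_\alpha$, and $\delta_{ij}=0$ on every edge. Theorem 5.3 covers the case where all links are diagonals. Otherwise, take a link $\{i,j\}$ from $T_\alpha$ to $T_\beta$ that is not a diagonal. Then
$$0=\delta_{ij}=(w_\alpha-w_\beta)\cdot m,\qquad m=\gamma_i\times\gamma_j.$$
Let $\pm e$ be the diagonal joining $T_\alpha$ to $T_\beta$. It contains neither $\gamma_i$ nor $\gamma_j$, since otherwise $\gamma_i\cdot\gamma_j=1/3$. By Lemma 4.3(b), $m$ is not orthogonal to $e$. It is not parallel to $e$ either, because $\gamma_i\cdot e\ne0$.

The rotations of order three about $e$ preserve $T_\alpha$, $T_\beta$ and the graph, and $m$ and its two images span $\mathbb R^3$. Hence $w_\alpha=w_\beta$. Applying this to the images of the link under the rotation of order five shows that all the $w_\alpha$ coincide. Lemma 5.1 completes the proof. $\square$
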